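\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Spark Condition for Moving Sparse Errors in Smooth Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faults in a dynamic network have to be traced from the few states that are measured. Kahl, Weber and Kschischo showed that an error on $k$ fixed nodes is the unique sparsest explanation of the data if $2k$ is less than the spark of a gammoid. Their proof assumes that node-disjoint paths to the sensors imply invertibility. We remove this assumption and allow the error to move through the network. From the shortest families of disjoint paths, weighted by the Jacobian, we define a shortest path spark, which equals the gammoid spark for generic weights. For every smooth system with known initial state, a piecewise smooth error with at most $k$ active nodes at each instant is unique among all integrable errors of this sparsity, provided that the shortest path spark exceeds $2k$ along the true trajectory. A local Lipschitz estimate with a finite loss of derivatives holds as well. The threshold is sharp for every graph and every Jacobian: if it is violated, some smooth system with that Jacobian confuses two $k$-sparse errors. We deduce necessary and sufficient graphical conditions for localization in all smooth systems whose couplings do not vanish, or have prescribed signs.
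\end{abstract}

\noindent{\Large\textbf{W}}hen a technical or biological network departs from its model, the sensors that report the problem are often far from its cause. Faults, wrong model terms and external influences can all be written as unknown inputs. Since there are fewer sensors than nodes, such inputs can only be recovered under a further assumption, and a natural one is that few nodes are affected.

Kahl, Weber and Kschischo \cite{KWK,KWK2} brought the spark of compressed sensing \cite{DE} to this problem. For them, $\spark\Gamma$ is the smallest number of candidate nodes that cannot be joined to the sensors by node-disjoint paths. Their main theorem for nonlinear systems says that an error on $k$ fixed nodes is the unique sparsest solution if $2k<\spark\Gamma$. The proof takes disjoint paths to be sufficient for invertibility. The authors point out that there are exceptional systems and leave the sufficiency question open. They also ask for a converse of the theorem \cite{KWK2}. A further restriction is the fixed support: one fault that visits every node in turn is not sparse in their sense.

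For linear systems with fixed support, conditions on sets of $2k$ inputs and their generic graphical forms are known from work on attack identification \cite{SH,PDB}. Poe, Mallada and Vidal \cite{PMV} characterized invertibility with changing supports for linear systems in discrete time, where whole sequences of supports enter the conditions; see also the survey \cite{survey}. Van Waarde, Tesi and Camlibel \cite{vW} found graphical rank conditions that hold for all nonzero transfer functions on the edges. These linear results do not settle the nonlinear question. In Example~1 below, every linear system with nonzero edge weights is invertible, but a nonlinear system with nonvanishing couplings is not.

In this paper, we identify the quantity that governs the nonlinear problem. It is a spark computed from the \emph{shortest} families of disjoint paths. Our first result (Theorem~\ref{thm:main}) gives uniqueness and stability below half this spark, for each individual smooth system and each piecewise smooth true error. Sparsity is only required at each instant, and competing errors need only be integrable. Our second result (Theorem~\ref{thm:converse}) shows that no larger threshold can be inferred from the graph and the Jacobian. For generic Jacobians the threshold is that of \cite{KWK}, so the motion of the error requires no additional sensor (Theorem~\ref{thm:generic}). Finally, we determine the graphs, and the signed graphs, on which localization succeeds for all smooth nonvanishing couplings (Theorem~\ref{thm:graph}). The proofs are in the Appendix.

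\section*{Background}

\subsection*{Open dynamic systems with moving errors}
Let $g=(\cN,\mathcal E)$ be a digraph without loops on $\cN=\{1,\dots,N\}$. A vector field $f$ on $\R^N$ is \emph{compatible} with $g$ if each $f_i$ depends only on $x_i$ and on the $x_j$ with $j\to i$. A matrix $A$ is compatible if $x\mapsto Ax$ is, and $\cA$ denotes the vector space of these matrices. Smooth means $C^\infty$. We study
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t))+w(t),\qquad x(0)=x_0,\qquad y(t)=(x_z(t))_{z\in Z},
\end{equation}
where $f$ is smooth and compatible, and $f$ and $x_0$ are known. The sensor set $Z\subset\cN$ has $P$ elements, $1\le P<N$. The other $n=N-P$ nodes form the set $H$ of \emph{hidden} nodes.

A ground set $\cL\subseteq\cN$ lists the nodes at which errors may occur; $\cL=\cN$ is allowed. An \emph{error} is a function $w\in L^1([0,T],\R^N)$ with $w_i=0$ for $i\notin\cL$, for which the solution of \eqref{eq:sys} exists on $[0,T]$. Errors that agree almost everywhere are identified. An error is \emph{piecewise smooth} if $[0,T]$ splits into finitely many intervals, on each of which it agrees with a smooth function defined on $\R$.

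\begin{definition}
An error $w$ is \textbf{moving $k$-sparse} if $\|w(t)\|_0\le k$ for almost every $t$. Here $\|\cdot\|_0$ counts the nonzero entries of a vector.
\end{definition}

The support may change infinitely often, and no dwell time is assumed.

\subsection*{Independence of input nodes}
A set $Q\subseteq\cN$ is \emph{linked into} $Z$ if there are $|Q|$ node-disjoint paths from $Q$ to $Z$. Paths of length zero are allowed. The linked subsets of $\cL$ are the independent sets of the gammoid $\Gamma=(\cL,g,Z)$, and $\spark\Gamma$ is the least size of a subset of $\cL$ that is not linked \cite{KWK}. A minimum over the empty set is $\infty$.

The inequality $2k<\spark\Gamma$ does not suffice by itself. For the system $\dot x_1=w_1$, $\dot x_2=w_2$, $\dot x_3=\dot x_4=x_1+x_2$ with $Z=\{3,4\}$, every pair of nodes is linked into $Z$. Yet an error at node 1 has the same output as the same error at node 2. A valid criterion must exclude some cancellations between paths.

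\section*{Results}

\subsection*{The Shortest Path Spark}
Let $B\subseteq\cN$ have exactly $P$ nodes. A \emph{linking} of $B$ is a family $\Pi$ of $P$ node-disjoint paths from $B$ onto $Z$. Its length $\len\Pi$ is its total number of edges. Its sign $\sgn\Pi$ is the sign of the induced bijection $B\to Z$, with both sets in increasing order. For $A\in\cA$, its weight $F_A(\Pi)$ is the product of the $A_{ij}$ over its edges $j\to i$. We put
\begin{equation}
\Delta_B(A)=\sum_{\Pi\text{ shortest linking of }B}\sgn\Pi\;F_A(\Pi).
\end{equation}
``Shortest'' always refers to $g$, even if some weights vanish. The diagonal of $A$ plays no role. Shortest linkings are familiar from the structure at infinity of generic linear systems \cite{vdW}.

\begin{definition}\label{def:spark}
A set $Q\subseteq\cN$ is \textbf{$A$-independent} if it is contained in a set $B\subseteq\cN$ of $P$ nodes with $\Delta_B(A)\ne0$. Otherwise it is $A$-dependent. The \textbf{shortest path spark} $\spark(\Gamma,A)$ is the least size of an $A$-dependent subset of $\cL$.
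\end{definition}

The set $B$ need not lie in $\cL$. Neither the sets $B$ nor their linkings have to be enumerated.

\begin{proposition}\label{prop:test}
For a rational matrix $A\in\cA$, the $A$-independence of a given set can be decided in polynomial time. Hence, for fixed $k$, so can the inequality $2k<\spark(\Gamma,A)$.
\end{proposition}

\subsection*{Localization of Moving Errors}

\begin{theorem}\label{thm:main}
Let $f$ be smooth and compatible with $g$. Let $w$ be a piecewise smooth error with state $x$ and output $y$, and put
\[
\sigma=\min_{t\in[0,T]}\spark\bigl(\Gamma,Df(x(t))\bigr).
\]
\begin{enumerate}
\item If $w$ is moving $k$-sparse and $2k<\sigma$, then $w$ is the only moving $k$-sparse error with output $y$.
\item There are $\delta,C>0$ with the following property. Let $\tilde w$ be any error with $\|\tilde w(t)-w(t)\|_0<\sigma$ for almost every $t$. If its output $\tilde y$ satisfies $\tilde y-y\in C^{n+1}[0,T]$ and $\|\tilde y-y\|_{C^{n+1}}\le\delta$, then
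\begin{equation}\label{eq:stab}
\|\tilde w-w\|_{L^\infty}\le C\,\|\tilde y-y\|_{C^{n+1}}.
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 follows from part 2 with $\tilde y=y$. The constants depend on the system and on $w$, but not on $\tilde w$ or on the motion of its support. The order $n+1$ cannot be lowered in general: for a chain of integrators with one sensor at its end, an error at the first node equals $y^{(n+1)}$.

Estimate \eqref{eq:stab} also controls the effect of a small data misfit. If $\tilde y-y$ is bounded in $C^r$ for some $r>n+1$ and $\|\tilde y-y\|_\infty\le\epsilon$, then the Landau--Kolmogorov inequality gives $\|\tilde w-w\|_{L^\infty}=O(\epsilon^{1-(n+1)/r})$ as $\epsilon\to0$.

\subsection*{Sharpness of the Threshold}
Let $\one=(1,\dots,1)^T$. In the next theorem we assume that all entries of $e^{tA}\one$ are positive on $[0,T]$. This holds for every $A$ if $T$ is small. It holds for every $T$ if the rows of $A$ sum to zero, which can be arranged by changing only the diagonal.

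\begin{theorem}\label{thm:converse}
Let $A\in\cA$ and $T$ be as just described, and let $\epsilon>0$. Let $S,\tilde S\subseteq\cL$ be disjoint sets whose union is $A$-dependent. Then there is a smooth compatible $f$ with
\[
Df(0)=A,\qquad \sup_{\R^N}\Bigl|\frac{\partial f_i}{\partial x_j}-A_{ij}\Bigr|<\epsilon\quad(i\ne j),
\]
for which two different smooth errors, supported in $S$ and in $\tilde S$, produce the same output from $x_0=0$. In particular, if $2k\ge\spark(\Gamma,A)$, this happens for two errors on at most $k$ fixed nodes each.
\end{theorem}

\subsection*{Comparison with the Gammoid Spark}

\begin{theorem}\label{thm:generic}
\leavevmode
\begin{enumerate}
\item We have $\spark(\Gamma,A)\le\spark\Gamma$, with equality for all $A$ outside a proper algebraic subset $X$ of $\cA$.
\item Let $f(x)=Ax$ with $A\notin X$, and let $2k<\spark\Gamma$. Then different moving $k$-sparse errors have different outputs. Neither error needs to be piecewise smooth.
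\item Let $\cL=\cN$ and $2k+1<\spark\Gamma$. Fix a smooth, globally Lipschitz, compatible $f$ and a piecewise smooth error $w$. For almost every $(W,x_0)\in\cA\times\R^N$, the system with vector field $f(x)+Wx$ has $\sigma>2k$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main} holds with the full threshold of \cite{KWK} as long as the Jacobian along the true trajectory avoids $X$. By part 3, one spare unit of spark generically suffices over any finite horizon.

\subsection*{Graphical Criteria for All Nonlinearities}
Often one knows only which states interact, and perhaps whether an interaction activates or inhibits. For $s:\mathcal E\to\{\pm1\}$, let $\cF_s$ be the class of smooth compatible fields with $s(j\to i)\,\partial f_i/\partial x_j>0$ on $\R^N$ for every edge. Let $\cF=\bigcup_s\cF_s$ be the class of fields with nonvanishing couplings.

We say that a class \emph{localizes $k$ errors} if, for each of its members and all $x_0$ and $T$, every piecewise smooth moving $k$-sparse error is the only moving $k$-sparse error with its output.

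\begin{definition}
A \textbf{signed front} gives a time $d_j\in\mathbb Q$ and a sign $v_j=\pm1$ to each node $j$ of some nonempty subset of $H$. Each such $j$ delivers the sign $-v_j$ to itself at time $d_j$, and the sign $s(j\to i)v_j$ to each out-neighbour $i$ at time $d_j+1$. A node of $\cN$ is a \textbf{source} if it receives at least one sign, and all the signs that reach it first agree.
\end{definition}

\begin{theorem}\label{thm:graph}
\leavevmode
\begin{enumerate}
\item The class $\cF$ localizes $k$ errors if and only if every $Q\subseteq\cL$ with $|Q|\le2k$ is contained in a set of $P$ nodes that has exactly one shortest linking.
\item The class $\cF_s$ localizes $k$ errors if and only if every signed front with all its sources in $\cL$ has more than $2k$ sources.
\end{enumerate}
If the respective condition fails, then for every $T$ some member of the class confuses two smooth errors on at most $k$ fixed nodes each.
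\end{theorem}

Part 2 is a dynamic counterpart of the sign test for $L$-matrices \cite{BS}.

\section*{Examples}

\subsection*{Example 1: An obstruction that linear systems do not show}
Let $\cL=\{u\}$ and $Z=\{z\}$, and let $g$ consist of the paths
\[
u\to a\to z,\qquad u\to b\to z,\qquad u\to c_1\to c_2\to c_3\to z,
\]
with nonzero path weights $\alpha,\beta,\gamma$. Up to a nonzero factor, the transfer function of a linear system is
\[
\frac{\alpha}{\lambda-A_{aa}}+\frac{\beta}{\lambda-A_{bb}}+\frac{\gamma}{p(\lambda)}
\]
with a cubic polynomial $p$. The first two terms have a common denominator of degree two, so they cannot cancel the third. Every such linear system is therefore invertible.

However, $\Delta_{\{u\}}=\alpha+\beta$. If this vanishes, Theorem~\ref{thm:converse} with $S=\emptyset$ gives a system in $\cF$ in which a nonzero error at $u$ is invisible.

\subsection*{Example 2: Sensor layouts that work for all nonvanishing couplings}
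Take $L\ge2k$ candidate nodes and $P=2k$ sensors. Join candidate $l$ to sensor $p$ by a private path of length $lp$, and add any edges that leave sensors. By the rearrangement inequality, any $2k$ candidates have exactly one shortest linking. So $\cF$ localizes $k$ errors with $2k$ sensors, however large $L$ is.

Next take an arbitrary network on a node set $\cL$ of size $L\ge2k$. There is a family of $O(k\log L)$ subsets of $\cL$ such that every nonempty set of at most $2k$ nodes meets some member in exactly one node \cite{CMS}. For each member, add a new sensor node with that set of in-neighbours. In a signed front, the nodes with the smallest time are sources. If there are at most $2k$ of them, some sensor has exactly one of them as an in-neighbour, and this sensor is a source outside $\cL$. By Theorem~\ref{thm:graph}, every class $\cF_s$ on the enlarged network localizes $k$ errors.

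\subsection*{Example 3: Regularity of the true error is needed}
In Theorem~\ref{thm:main}, ``piecewise smooth'' cannot be weakened to ``bounded''. Consider
\begin{gather*}
\dot u=w_u,\qquad \dot q=w_q,\qquad \dot z=a_3-q\,b_4,\qquad
\dot a_1=u,\quad \dot a_2=a_1,\quad \dot a_3=a_2,\\
\dot b_1=u^2,\quad \dot b_2=b_1,\quad \dot b_3=b_2,\quad \dot b_4=b_3,
\end{gather*}
with zero initial state, $Z=\{q,z\}$ and $\cL=\{u,q\}$. Here $\Delta_{\cL}=\pm1$ at every state, so no subset of $\cL$ is dependent.

Put $\alpha(t)=t^{16}\sin(t^{-3})$. The input $w_u=\alpha^{(4)}$ is bounded and gives $a_3=\alpha$ and $u=27t^4\cos(t^{-3})+O(t^7)$. Hence $b_1$, $b_3$ and $b_4$ are positive for $t>0$ and are asymptotic to positive multiples of $t^9$, $t^{11}$ and $t^{12}$ as $t\to0$. Since $\dot\alpha=O(t^{12})$, the function $\gamma=\alpha/b_4$ has a bounded derivative and tends to $0$ at $t=0$. The bounded errors $(w_u,w_q)=(\alpha^{(4)},\dot\gamma)$ and $(0,\dot\gamma)$ both give the output $q=\gamma$, $z=0$.

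\section*{Discussion}
For smooth systems and piecewise smooth errors, our results answer the sufficiency question of \cite{KWK}. Disjoint paths guarantee uniqueness when the shortest linkings, of the input set or of a suitable superset, do not cancel. Cancellations among longer paths are harmless. When all these leading sums vanish, an arbitrarily small nonlinear change of the couplings can destroy uniqueness. The same threshold applies to fixed and to moving errors.

The converse concerns what the graph and the Jacobian can guarantee. A particular system may still be invertible above the threshold, as the linear systems in Example~1 are. We have also assumed a known initial state, and we do not give an efficient method for computing the error. It remains open when a convex relaxation such as the one in \cite{KWK} reaches the threshold found here.

\appendix

\section{Levels and Fronts}\label{app:levels}
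Fix $A\in\cA$ and $Q\subseteq\cN$. The nodes in $I=\cN\setminus Q$ are called rows and the nodes in $H$ columns. For $i\in I$ and $j\in H$, let $c_{ij}=0$ if $i=j$, let $c_{ij}=1$ if $j\to i$, and let $c_{ij}=\infty$ otherwise. For a vector of \emph{levels} $d\in(\mathbb Q\cup\{\infty\})^H$ put
\[
m_i=\min_{j\in H}(c_{ij}+d_j).
\]
Row $i$ is \emph{tight} at column $j$ if $c_{ij}+d_j=m_i<\infty$. The $I\times H$ matrix $M(d)$ has the entries
\[
M(d)_{ij}=\begin{cases}1&\text{if $i$ is tight at $j$ and }i=j,\\ -A_{ij}&\text{if $i$ is tight at $j$ and }i\ne j,\\ 0&\text{otherwise.}\end{cases}
\]
This is a rectangular version of the system Jacobian in Pryce's structural analysis of differential-algebraic equations \cite{Pryce}. The first lemma is an application of the usual duality for the assignment problem.

\begin{lemma}\label{lem:levels}
The set $Q$ is $A$-independent if and only if $M(d)$ is injective for some $d\in\mathbb Z^H$. In that case one can take $d\in\{0,\dots,n-1\}^H$.
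\end{lemma}

\begin{proof}
The $n\times n$ submatrices of $M(d)$ have the row sets $\cN\setminus B$ with $B\supseteq Q$ and $|B|=P$. Fix such a $B$. Let $\mu:H\to\cN\setminus B$ be a bijection of finite cost $\sum_jc_{\mu(j)j}$. The arrows $j\mapsto\mu(j)$ decompose $\cN$ into a linking of $B$, cycles of $g$ and fixed points, and the cost is the number of edges used. Every linking arises in this way, and replacing a cycle by fixed points lowers the cost. So the cheapest bijections correspond one-to-one to the shortest linkings $\Pi$ of $B$.

Extend a cheapest $\mu$ to a permutation of $\cN$ by the increasing bijection $Z\to B$. This permutation arises from a permutation of $B$ of sign $\sgn\Pi$ by inserting $\len\Pi$ points into its cycles. Its sign is thus $(-1)^{\len\Pi}\sgn\Pi$. The product of the entries $1$ and $-A_{ij}$ along $\mu$ is $(-1)^{\len\Pi}F_A(\Pi)$. Hence the Leibniz term of $\mu$ is $\sgn\Pi\,F_A(\Pi)$, up to a sign that depends only on $B$.

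For finite $d$, the cost of any $\mu$ is at least $\sum_{i\notin B}m_i-\sum_jd_j$. If the cost is finite, equality holds exactly when all pairs of $\mu$ are tight. Consequently, if one tight bijection exists, the tight bijections are exactly the cheapest ones, and the minor of $M(d)$ equals $\pm\Delta_B(A)$. If none exists, the minor is zero. This proves the ``if'' part.

Conversely, let $\Delta_B(A)\ne0$ and let $\mu$ be cheapest. On $H$, draw an arc from $j$ to $j'$ of length $c_{\mu(j')j}-c_{\mu(j')j'}\ge-1$ whenever this number is finite. A cycle of negative length would give a cheaper bijection, so there is none. Let $d_j$ be $n-1$ plus the least length of a possibly empty walk ending at $j$. Then $0\le d_j\le n-1$ and $c_{\mu(j')j'}+d_{j'}\le c_{\mu(j')j}+d_j$ for all $j,j'$. So $\mu$ is tight, and the minor is nonzero.
\end{proof}

We will use the following comparison twice. Suppose that $d^*$ is finite, that $M(d^*)$ is injective, and that $d\ge d^*$. Let $R=\{j:d_j=d_j^*\}$, and let $I_R$ be the set of rows that are tight for $d^*$ at some column of $R$. For $d$, such a row is tight exactly at those columns of $R$ at which it is tight for $d^*$. All other rows of $M(d^*)$ vanish on $R$. Therefore
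\begin{equation}\label{eq:compare}
\text{for $d$, the rows $I_R$ are tight only in $R$, and $M(d)_{I_R,R}$ is injective.}
\end{equation}

We also need a \emph{peeling} of $M(d)$ for $d\in\mathbb Z^H$. For $r=1,\dots,n+1$, let $K_r$ be the kernel of the matrix that remains after deleting the columns $U_1,\dots,U_{r-1}$ and the rows $I_1,\dots,I_{r-1}$. We regard $K_r$ as a subspace of $\R^H$. Let $U_r$ be the union of the supports of its vectors, and let $I_r$ be the set of remaining rows that are tight at some column of $U_r$. The sets $U_r$ are disjoint, and once one is empty so are all later ones. Hence $K_{n+1}=0$. With $U=\bigcup_rU_r$ and $J=I\setminus\bigcup_rI_r$ we obtain that
\begin{equation}\label{eq:peel}
\text{no row of $J$ is tight in $U$, and $M(d)_{J,H\setminus U}$ is injective.}
\end{equation}

A \emph{front} is a pair $(d,v)$ with $0\ne v\in\R^H$ and $M(d)v=0$, such that $v_j\ne0$ exactly when $d_j<\infty$. The next lemma is the link between the positive and the negative results. It is related to the theory of maximal minors in \cite{BZ} and to the tropical rank theorem \cite{IR,AGG}. We give a direct proof, which allows prescribed and possibly vanishing weights.

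\begin{lemma}\label{lem:front}
The set $Q$ is $A$-dependent if and only if there is a front.
\end{lemma}

\begin{proof}
Suppose that $(d,v)$ is a front and that $M(d^*)$ is injective for a finite $d^*$. Add a constant to $d$ so that $d\ge d^*$ and $R\ne\emptyset$. By \eqref{eq:compare}, $v$ vanishes on $R$, although $d$ is finite there. So, by Lemma~\ref{lem:levels}, an independent set has no front.

Now let $Q$ be dependent. Choose $d\in\mathbb Z^H$ so that the sequence
\[
(-\dim K_1,|U_1|,|I_1|,\;-\dim K_2,|U_2|,|I_2|,\;\dots)
\]
is lexicographically largest. Only finitely many sequences occur. By Lemma~\ref{lem:levels}, $U\ne\emptyset$. We claim that $c_{ij}=\infty$ for all $i\in J$ and $j\in U$.

Suppose not. Let $\tau$ be the least value of $c_{ij}+d_j-m_i$ over the pairs $i\in J$, $j\in U$ with $c_{ij}<\infty$. It is a positive integer by \eqref{eq:peel}. Let $d'$ arise from $d$ by subtracting $\tau$ on $U$. In passing from $d$ to $d'$, a row outside $J$ keeps exactly its tight columns in $U$. A row in $J$ keeps all its tight columns and can gain new ones only in $U$. At least one row of $J$ does gain one.

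We show by induction that the peeling for $d'$ has $\dim K_r'=\dim K_r$, $U_r'=U_r$ and $I_r'=I_r$. Assume this for the steps before $r$. For $v\in K_r'$, let $v_U$ be $v$ with the entries outside $U$ set to zero. For a remaining row $i\notin J$ we have $(M(d)v_U)_i=(M(d')v)_i=0$. For $i\in J$ we have $(M(d)v_U)_i=0$ by \eqref{eq:peel}. Hence $v_U\in K_r$. If $v_U=0$, then $v=0$ by \eqref{eq:peel}, because $M(d')$ and $M(d)$ agree on $J\times(H\setminus U)$.

Thus $\dim K_r'\le\dim K_r$, and maximality forces equality. The map $v\mapsto v_U$ is then onto $K_r$, so $U_r'\supseteq U_r$, and maximality forces equality again. Tight pairs with a column in $U$ stay tight, so $I_r'\supseteq I_r$, and equality follows once more. The induction gives $U'=U$ and $J'=J$. But some row of $J$ is tight in $U$ for $d'$, contrary to \eqref{eq:peel} for $d'$. This proves the claim.

Put $\hat d_j=d_j+r/(n+1)$ for $j\in U_r$, and $\hat d_j=\infty$ for $j\notin U$. Choose $v^{(r)}\in K_r$ with support exactly $U_r$, as a generic vector of $K_r$ has, and let $v=\sum_rv^{(r)}$. A row $i\in I_r$ is tight for $d$ at some column of $U_r$ and at none of $U_1,\dots,U_{r-1}$. At its other columns, $c_{ij}+d_j$ is either minimal or too large by at least $1$. So its tight columns for $\hat d$ are exactly its tight columns for $d$ in $U_r$, and
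\[
(M(\hat d)v)_i=(M(d)v^{(r)})_i=0.
\]
The rows $J$ of $M(\hat d)$ vanish by the claim. Hence $(\hat d,v)$ is a front.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Start with $d_j=n-1$ for all $j$, and repeat the following step. Compute $U$ by peeling. If $U=\emptyset$, answer ``independent''. Otherwise subtract $1$ from $d$ on $U$, and answer ``dependent'' if an entry becomes negative. There are at most $n^2$ steps, each with at most $n+1$ kernel computations.

The first answer is correct by Lemma~\ref{lem:levels}. Now let $Q$ be independent, and take $d^*\in\{0,\dots,n-1\}^H$ from that lemma. Whenever $d\ge d^*$, statement \eqref{eq:compare} and induction on $r$ show that $U_r$ misses $R$ and $I_r$ misses $I_R$. So $d\ge d^*$ persists, and the second answer is never given.
\end{proof}

\section{Uniqueness and Stability}
We prove part 2 of Theorem~\ref{thm:main}. The argument alternates differentiation and elimination, as in the classical inversion algorithms \cite{Silverman,Hirschorn}. We work on measurable sets of times, and the levels tell us in which order to eliminate. This removes the need for constant rank assumptions and for derivatives of $\tilde w$. We use one elementary fact: the derivative of a locally absolutely continuous function vanishes almost everywhere on the zero set of that function.

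\subsection*{Relations}
Let $\cT$ be one of the closed intervals on which $w$ is smooth, and extend $x|_{\cT}$ smoothly beyond its ends. Fix $t_0\in\cT$ and $Q\subseteq\cL$ with $|Q|<\sigma$. Put $A=Df(x(t_0))$. By Lemma~\ref{lem:levels}, there is $d\in\{0,\dots,n-1\}^H$ such that $M(d)$ is injective. Every finite $m_i$ lies between $0$ and $n$. Write $H_\ell=\{j\in H:d_j=\ell\}$. A hidden node $j$ is \emph{driven} if $j\in I$ and $m_j=d_j$, and \emph{free} otherwise. For $i\in I$ with $m_i<\infty$ we then have
\begin{equation}\label{eq:row}
(M(d)v)_i=\begin{cases}v_i-\sum_{j\in H_{m_i-1}}A_{ij}v_j&\text{if $i$ is driven},\\[2pt] -\sum_{j\in H_{m_i-1}}A_{ij}v_j&\text{otherwise.}\end{cases}
\end{equation}

A \emph{competitor} is an error $\tilde w$ with $\tilde y-y\in C^{n+1}$. For a competitor with state $\tilde x$, put $e=\tilde x-x$ and
\[
E=\{t\in\cT:\supp(\tilde w(t)-w(t))\subseteq Q\}.
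\]
Almost everywhere on $E$,
\begin{equation}\label{eq:diff}
\dot e_i=G_i(t,e):=f_i(x(t)+e)-f_i(x(t))\qquad(i\in I).
\end{equation}

Let $\xi$ collect the variables $e_j$ for $j\in H$ and $e_z^{(p)}$ for $z\in Z$ and $0\le p\le n+1$. We give $e_j$ the level $d_j$ and $e_z^{(p)}$ the level $n-p$. Each competitor defines a continuous curve $\xi(t)$, whose coordinates of nonnegative level are absolutely continuous.

Let $\cO_\ell$ be the set of smooth germs $\varphi(t,\xi)$ at $(t_0,0)$ that satisfy $\varphi(t,0)=0$ and depend only on $t$ and on variables of level at least $\ell$. The \emph{symbol} of $\varphi\in\cO_\ell$ is the linear form
\[
[\varphi]_\ell(v)=\sum_{j\in H_\ell}\frac{\partial\varphi}{\partial e_j}(t_0,0)\,v_j,\qquad v\in\R^{H_\ell}.
\]
For $i\in I$ with $m_i<\infty$, compatibility of $f$ gives
\begin{equation}\label{eq:G}
G_i\in\cO_{m_i-1},\qquad [G_i]_{m_i-1}(v)=\sum_{j\in H_{m_i-1}}A_{ij}v_j.
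\end{equation}

A germ $\varphi$ is a \emph{relation} if there is a neighbourhood $\Omega$ of $(t_0,0)$ such that, for every competitor, $\varphi(t,\xi(t))=0$ at almost every $t\in E$ with $(t,\xi(t))\in\Omega$. A germ is \emph{reduced} if it does not depend on the variables of free nodes. For a reduced $\varphi\in\cO_\ell$ with $\ell\ge0$, define
\[
\mathcal D\varphi=\frac{\partial\varphi}{\partial t}+\sum_{i\text{ driven}}\frac{\partial\varphi}{\partial e_i}\,G_i+\sum_{z\in Z}\sum_{p=0}^n\frac{\partial\varphi}{\partial e_z^{(p)}}\,e_z^{(p+1)}.
\]
The partial derivatives of $\varphi$ involve no variable of level below $\ell$. So \eqref{eq:G} yields
\begin{equation}\label{eq:symbol}
\mathcal D\varphi\in\cO_{\ell-1},\qquad
[\mathcal D\varphi]_{\ell-1}(v)=\sum_{i\in H_\ell\text{ driven}}\frac{\partial\varphi}{\partial e_i}(t_0,0)\sum_{j\in H_{\ell-1}}A_{ij}v_j.
\end{equation}
While $(t,\xi(t))$ is near $(t_0,0)$, the function $\varphi(t,\xi(t))$ is locally absolutely continuous. By \eqref{eq:diff}, its derivative equals $\mathcal D\varphi(t,\xi(t))$ almost everywhere on $E$. The fact about zero sets now gives two rules for reduced $\varphi\in\cO_0$.
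\begin{enumerate}
\item[(R1)] If $\varphi$ is a relation, so is $\mathcal D\varphi$.
\item[(R2)] If $e_j-\varphi$ is a relation, then $\dot e_j=\mathcal D\varphi$ at almost every $t\in E$ with $(t,\xi(t))$ in a fixed neighbourhood of $(t_0,0)$. If also $j\in I$, then $G_j-\mathcal D\varphi$ is a relation.
\end{enumerate}

\subsection*{Elimination of the Free Nodes}

\begin{lemma}\label{lem:elim}
For each free node $j$ there is a reduced $\psi_j\in\cO_{d_j}$ such that $e_j-\psi_j$ is a relation.
\end{lemma}

\begin{proof}
Let $V_\ell\subseteq\R^{H_\ell}$ be the common kernel of the symbols $[\varphi]_\ell$ of all relations $\varphi\in\cO_\ell$. We prove two statements for $\ell=n,n-1,\dots,0$.
\begin{enumerate}
\item[(a)] Every $v\in V_\ell$ extends to a vector $\hat v\in\R^H$ that vanishes on the levels below $\ell$ and satisfies $(M(d)\hat v)_i=0$ whenever $m_i>\ell$.
\item[(b)] The germ $\psi_j$ exists for every free $j$ with $d_j\ge\ell$.
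\end{enumerate}
For $\ell=n$ both are trivial, since $H_n=\emptyset$. Assume them for $\ell+1$.

\emph{Proof of} (a). Given $v\in V_\ell$, define $v'\in\R^{H_{\ell+1}}$ by
\[
v_i'=\sum_{j\in H_\ell}A_{ij}v_j\quad(i\text{ driven}),\qquad v_i'=[\psi_i]_{\ell+1}(v')\quad(i\text{ free}).
\]
The second formula uses only the driven entries of $v'$.

We check that $v'\in V_{\ell+1}$. Let $\varphi\in\cO_{\ell+1}$ be a relation. Substituting $\psi_j$ for its free variables gives a reduced relation $\bar\varphi\in\cO_{\ell+1}$. The chain rule, \eqref{eq:symbol} and (R1) give
\[
[\varphi]_{\ell+1}(v')=[\bar\varphi]_{\ell+1}(v')=[\mathcal D\bar\varphi]_\ell(v)=0.
\]

Let $\hat v$ be the extension of $v'$ from the induction hypothesis, with $v$ inserted on $H_\ell$. Rows with $m_i>\ell+1$ are not tight in $H_\ell$, so they annihilate $\hat v$. For a row with $m_i=\ell+1$ there are three cases.
\begin{itemize}
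\item If $i$ is driven, then \eqref{eq:row} vanishes at $\hat v$ by the definition of $v_i'$.
\item If $i$ is a sensor, then $G_i-e_i^{(1)}$ is a relation. It lies in $\cO_\ell$, because $e_i^{(1)}$ has level $n-1\ge\ell$.
\item If $i$ is free, then $d_i\ge\ell+2$, so $\mathcal D\psi_i\in\cO_{\ell+1}$. By (R2), $G_i-\mathcal D\psi_i$ is a relation in $\cO_\ell$.
\end{itemize}
In the last two cases the relation has the symbol $[G_i]_\ell$. It vanishes at $v$, and so \eqref{eq:row} vanishes at $\hat v$.

\emph{Proof of} (b). Suppose that $v\in V_\ell$ is zero at all driven nodes. By \eqref{eq:row}, the rows with $m_i\le\ell$ also annihilate $\hat v$. Then $M(d)\hat v=0$, and hence $v=0$.

We can therefore select relations in $\cO_\ell$ whose Jacobian at $(t_0,0)$ with respect to the free variables of level $\ell$ is square and invertible. By the implicit function theorem, near $(t_0,0)$ their common zeros are given by expressing these variables as smooth functions of $t$ and of the other variables of level at least $\ell$. These functions vanish at $\xi=0$, because the relations do. Substituting the known $\psi_j$ for the free variables of higher level makes them reduced.
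\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
At almost every $t\in E$ with $(t,\xi(t))$ near $(t_0,0)$, we have $\dot e_j=G_j$ at driven nodes, $\dot e_j=\mathcal D\psi_j$ at free nodes, and $\dot e_z=e_z^{(1)}$ at sensors. All right-hand sides are smooth and vanish at $\xi=0$. So $|\dot e(t)|$ is at most a constant times $|\xi(t)|$, where we use maximum norms. Neither the constant nor the neighbourhood depends on the competitor.

There are finitely many intervals $\cT$ and sets $Q$, and each $\cT$ is compact. For $\tilde w$ as in the theorem, the corresponding sets $E$ cover $[0,T]$ up to a null set. Put $\epsilon=\|\tilde y-y\|_{C^{n+1}}$, so that $|\xi|\le|e|+\epsilon$. We obtain $\delta_1,C_1>0$, independent of $\tilde w$, such that
\[
|\dot e(t)|\le C_1(|e(t)|+\epsilon)\quad\text{for almost every $t$ with }|e(t)|+\epsilon\le\delta_1.
\]
Let $\epsilon\le\delta:=\frac12\delta_1\exp(-C_1T)$. Since $e(0)=0$, Gronwall's inequality gives $|e(t)|+\epsilon\le\epsilon\exp(C_1t)\le\delta_1/2$ until $|e|+\epsilon$ first reaches $\delta_1$. So it never does, and $|e|$ and $|\dot e|$ are bounded by a constant times $\epsilon$ almost everywhere on $[0,T]$. Now \eqref{eq:stab} follows from $\tilde w-w=\dot e-\bigl(f(x+e)-f(x)\bigr)$. \qed

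\section{Construction of Indistinguishable Errors}
We prove Theorem~\ref{thm:converse}. As in the classical counterexamples to uniqueness for Cauchy problems \cite{Plis}, we first choose a solution that is flat at the initial time and then adjust the equation. A front provides the solution.

Let $x$ solve $\dot x=Ax+\one$ with $x(0)=0$. Then $\dot x=e^{tA}\one$ is positive on $[0,T]$. Choose smooth functions $\tau_j:\R\to\R$ with $\tau_j(x_j(t))=t$ on $[0,T]$, whose derivatives lie between two positive constants.

By Lemma~\ref{lem:front}, there is a front $(d,v)$ for $Q=S\cup\tilde S$. After adding a constant to $d$, we may assume $d\ge1$. Put $d_z=\infty$ and $v_z=0$ for $z\in Z$. Choose an integer $\nu\ge2$ such that all finite $\nu d_j$ are integers. For small $\eta>0$, let $\theta=\eta t$ and
\[
\chi(t)=\exp\Bigl(-\frac1{(\nu-1)\eta\,\theta^{\nu-1}}\Bigr),\qquad e_j(t)=v_j\theta^{\nu d_j}\chi(t).
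\]
Here $\chi(0)=0$, and all terms with $d_j=\infty$ are read as zero. Since $\dot\chi=\theta^{-\nu}\chi$,
\begin{equation}\label{eq:edot}
\dot e_j=v_j\theta^{\nu(d_j-1)}\chi\cdot(1+\nu d_j\eta\,\theta^{\nu-1}).
\end{equation}
The function $e$ is smooth and flat at $t=0$, and it tends to zero in $C^1[0,T]$ as $\eta\to0$. So every component of $\tilde x=x+e$ has a positive derivative for small $\eta$. With $\rho=\dot e-Ae$ we have $\dot{\tilde x}=A\tilde x+\one+\rho$.

We set $f(\zeta)=A\zeta+\one+h(\zeta)$ and construct $h$ so that
\begin{equation}\label{eq:h}
h_i(x(t))=0\quad(i\notin S),\qquad h_i(\tilde x(t))=\rho_i(t)\quad(i\notin\tilde S).
\end{equation}
For $i\in\tilde S$, take $h_i=0$. For $i\in S$, take a smooth function of $\zeta_i$ alone with $h_i(\tilde x_i(t))=\rho_i(t)$. Its derivative at $0$ vanishes, because $\rho_i$ is flat. If $i\notin Q$ and $m_i=\infty$, then $\rho_i=0$, and we take $h_i=0$.

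It remains to treat $i\notin Q$ with $m_i<\infty$. By \eqref{eq:edot}, the quotient $\rho_i/(\theta^{\nu(m_i-1)}\chi)$ is a polynomial in $\theta$ and $\eta$. Its value at $\theta=0$ is $(M(d)v)_i=0$. Thus
\[
\rho_i=\theta^{\nu(m_i-1)}\chi\cdot\theta\,p_i(\theta,\eta)
\]
with a polynomial $p_i$. Row $i$ is tight at some $j\ne i$, since otherwise $(M(d)v)_i=v_i\ne0$. Fix such a $j$. Then $j\to i$, $v_j\neq0$, $d_j=m_i-1$ and $d_i\ge d_j+1$. With $b_l(t)=\int_0^1\tau_l'(x_l(t)+\lambda e_l(t))\,d\lambda$ we find
\[
\tau_j(\tilde x_j)-\tau_i(\tilde x_i)=b_je_j-b_ie_i=\theta^{\nu(m_i-1)}\chi\cdot\bigl(b_jv_j-b_iv_i\theta^{\nu(d_i-d_j)}\bigr).
\]
For small $\eta$, the last bracket is bounded away from zero, uniformly in $t$ and $\eta$. Let $q_i(t)$ be $\theta p_i(\theta,\eta)$ divided by this bracket. Then $q_i$ is smooth on $[0,T]$, with $q_i(0)=0$ and $\sup|q_i|=O(\eta)$. Choose a smooth $\gamma_i:\R\to\R$ with $\gamma_i(\tilde x_i(t))=q_i(t)$ and $\sup|\gamma_i|=O(\eta)$, and put
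\[
h_i(\zeta)=\gamma_i(\zeta_i)\bigl(\tau_j(\zeta_j)-\tau_i(\zeta_i)\bigr).
\]
This satisfies both conditions in \eqref{eq:h}. Both factors vanish at $\zeta=0$, so $Dh_i(0)=0$. The only off-diagonal derivative is $\gamma_i\tau_j'$, which is $O(\eta)$ on $\R^N$.

Hence $f$ has the stated properties for small $\eta$. By \eqref{eq:h}, the smooth errors $w=-h(x)$ and $\tilde w=\rho-h(\tilde x)$ are supported in $S$ and $\tilde S$, and their states are $x$ and $\tilde x$. The outputs agree because $e$ vanishes on $Z$. The errors differ because $e\not\equiv0$. For the last assertion of the theorem, split a smallest dependent subset of $\cL$ into two parts of size at most $k$. \qed

\section{Generic Weights and Graphical Criteria}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
1. An $A$-independent set is linked into $Z$. Conversely, let $Q$ be linked. Stop each path at its first sensor, and add the unused sensors as paths of length zero. This gives a set $B\supseteq Q$ that has a linking. Different linkings of $B$ have different edge sets, so $\Delta_B$ is a nonzero polynomial. Let $X$ be the union of the zero sets of all nonzero polynomials $\Delta_B$.

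2. By linearity, the difference of two errors with the same output has the same output as the zero error. Apply part 2 of Theorem~\ref{thm:main} with $w=0$, taking this difference as $\tilde w$.

3. Let $|Q|\le2k$, and let $X_Q$ be the algebraic set of all $A$ for which $Q$ is $A$-dependent. We claim that $X_Q$ has codimension at least two. Otherwise it contains a piece of a smooth hypersurface. For some coordinate $A_{ij}$, the projection of $X_Q$ that forgets $A_{ij}$ then has nonempty interior.

For $B\supseteq Q\cup\{i\}$, the polynomial $\Delta_B$ vanishes on $X_Q$. It does not involve $A_{ij}$, because no edge of a linking of $B$ ends in $B$. So it vanishes identically. By the proof of part 1, $Q\cup\{i\}$ is not linked. This contradicts $2k+1<\spark\Gamma$ and proves the claim.

On each interval $\cT$ on which $w$ is smooth, the map
\[
(t,W,x_0)\mapsto\bigl(t,\;Df(x(t))+W,\;x(t)\bigr)
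\]
is a diffeomorphism of $\cT\times\cA\times\R^N$, since it is the flow followed by a shear in $W$. The preimage of $\cT\times X_Q\times\R^N$ is therefore a finite union of manifolds of codimension at least two. Its projection to $\cA\times\R^N$ has measure zero. Take the union over all $\cT$ and $Q$.
\end{proof}

For the last proof we need the tropical rank theorem of Izhakian and Rowen \cite{IR}, in the form of \cite[Theorem~1.4]{AGG} with minima in place of maxima:
\begin{quote}
Let $c$ be a matrix over $\R\cup\{\infty\}$ with $n$ columns and at least $n$ rows. Suppose that no $n\times n$ submatrix has a unique cheapest assignment of finite cost. Then there is $d\in(\R\cup\{\infty\})^n$, not identically $\infty$, such that in every row $\min_j(c_{ij}+d_j)$ is infinite or is attained at least twice.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Call $A\in\cA$ admissible if its edge weights are nonzero (for part 1) or have the signs $s$ (for part 2). If $\spark(\Gamma,A)>2k$ for all admissible $A$, then the class localizes $k$ errors by Theorem~\ref{thm:main}. If instead $\spark(\Gamma,A)\le2k$ for an admissible $A$, change its diagonal so that the rows sum to zero. Theorem~\ref{thm:converse}, with $\epsilon$ below the least absolute edge weight, then gives the required counterexample within the class for every $T$. It remains to describe the sets $Q$ that are dependent for some admissible $A$.

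1. If some $B\supseteq Q$ has exactly one shortest linking, then $\Delta_B$ is a single monomial. So $Q$ is independent for every admissible $A$.

Suppose that there is no such $B$. If $|Q|>P$, then $Q$ is always dependent. Otherwise, by the correspondence in the proof of Lemma~\ref{lem:levels}, the tropical rank theorem applies to the cost matrix $(c_{ij})$. Round the finite entries of the resulting $d$ down to integers. Because the costs are integers, tight pairs stay tight. Each row with $m_i<\infty$ now has at least two tight positions. Fill them with nonzero numbers that sum to zero, scaled so that the diagonal position, if tight, carries $1$. These numbers prescribe nonzero weights $A_{ij}$, and we give all other edges the weight $1$. Put $v_j=1$ where $d_j<\infty$ and $v_j=0$ elsewhere. Then $(d,v)$ is a front, and $Q$ is $A$-dependent by Lemma~\ref{lem:front}.

2. Let $(d,v)$ be a front for $Q$ and an admissible $A$. In the signed front $(d,\sgn v)$, the signs that reach a node $i\notin Q$ first are those of the terms $-M(d)_{ij}v_j$ at its tight columns. These terms are nonzero and sum to zero. So all sources lie in $Q$.

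Conversely, take a signed front whose sources lie in $Q$, and put $d_j=\infty$ and $v_j=0$ at the hidden nodes it does not use. In each row $i\notin Q$ with $m_i<\infty$, both signs occur among the first to arrive. Choose positive multipliers that make their sum zero, scaled so that the multiplier of the diagonal term, if present, is $1$. Use the other multipliers as the values $|A_{ij}|$, put $|A_{ij}|=1$ on the remaining edges, and give the weights the signs $s$. Then $(d,v)$ is a front, and $Q$ is $A$-dependent by Lemma~\ref{lem:front}.
\end{proof}

\end{document}
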